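\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hp}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\N}{\mathcal N}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}
\title{Specification Testing with Generated Regressors\\ and an Unrestricted First Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Specification tests with generated regressors control size only if the first step can be estimated fast enough. We determine what can be tested when the first step is an arbitrary measurable function. For the binary choice model with a control function that is independent of the instruments, we give a test that is valid in finite samples, under no regularity condition, and is nevertheless consistent. We obtain the minimax separation rates, including their logarithmic factors. They are governed by the Fourier decay of the first-step error, range from $(\log n)^{-1/2}$ to $n^{-1/2}$, and are attained without knowing that decay. The Rivers--Vuong version of the model is consistently testable if and only if the first-step error is normal or indecomposable. When independence is weakened to mean independence, power cannot exceed size. In sample selection models, exactly a convex hull of the model is testable.
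\end{abstract}
\textbf{Keywords}: Generated Regressors, Control Function, Minimax Testing, Uniform Validity, Deconvolution.\\
\textbf{JEL Classification}: C12, C14, C35

\section{Introduction}
Endogeneity and sample selection are often handled by adding to the outcome equation a regressor obtained from a first-step regression $H(Z)$. Lapenta (2022) provides a bootstrap specification test for such models. Its validity requires $H$ to be smooth enough to be estimated faster than $n^{-1/4}$. This requirement is not part of the economic model, and it becomes more demanding as the dimension of $Z$ grows. A rejection may therefore reflect either a false model or a poorly estimated first step. In this paper we ask what can be tested, and how well, if size must be controlled for \emph{every} first step.

Let $Y\in\{0,1\}$, $D\in\R$ and $Z\in[0,1]^p$. Let $Z_1$ collect the first $p_1$ components of $Z$, with $1\le p_1<p$. Our main null hypothesis is
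\begin{equation}\label{null}
\mathcal H_0:\quad Y=\I\{D+\beta^TZ_1\ge u\},\qquad D=H(Z)+V,\qquad (u,V)\perp Z,
\end{equation}
for some $\beta$ in a compact set $B$, some measurable $H$, and some distribution of $(u,V)$. This is the model of Blundell and Powell (2004), with the control function $V$ independent of the instruments as in Rivers and Vuong (1988). It implies the index restriction tested by Lapenta (2022),
\begin{equation}\label{index}
\E\{Y|D,Z\}=\E\{Y|D+\beta^TZ_1,V\}.
\end{equation}
Since $H$ is unrestricted, the generated regressor $V$ cannot be estimated uniformly over the null. One might expect that nothing can be tested.

Our contributions are threefold. First, we show that this expectation is wrong. We construct a test of (\ref{null}) whose level is guaranteed at every sample size, and which is consistent against essentially all alternatives that keep the first-step equation. The reason is that a rough component of $H$ acts as an unobserved instrument. If the distribution of that component varies with $Z$, the variation shows in the distribution of $D$ given $Z$. If it does not vary, the component can be added to $V$, and (\ref{null}) continues to hold.

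Second, we find the exact cost of leaving $H$ unrestricted. Let $r\ge1$ index the smoothness of the distribution of $u$ given $V$, where $r=1$ means no assumption. We measure misspecification by an integrated conditional moment discrepancy. Theorems \ref{upper} and \ref{lower} give the order of the smallest discrepancy that can be detected. For some familiar errors it is as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
Distribution of $V$ & $r=1$ & $r=2$ & $r\ge3$\\ \hline
Normal & $(\log n)^{-1/2}$ & $(\log n)^{-1}$ & $(\log n)^{-r/2}$\\
Logistic & $(\log n)^{-1}$ & $(\log n)^{-2}$ & $(\log n)^{-r}$\\
Laplace & $(\log n/n)^{1/5}$ & $(\log n/n)^{2/5}$ & $n^{-1/2}$\\ \hline
\end{tabular}
\end{center}
For each $r$, a single test attains all these rates. An approximation of $H$ is used to obtain the rates, but never to control size. The lower bounds hold at alternatives whose first step is linear.

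Third, we characterize what is testable in three related models from Lapenta (2022). If $u=\varepsilon-\gamma V$ with $\varepsilon$ independent of $(V,Z)$, consistent testing is possible if and only if $V$ is normal or is not a sum of two independent nondegenerate variables. If $V$ is only mean independent of $Z$, no test has power above its size. If the generated regressor is a propensity score, only the convex hull of the graph of the link function is testable.

These results concern statistical possibility. Our statistic is the value of a nonconvex minimization problem, and we do not study its computation.\\

\noindent\textbf{Related literature}. Hahn and Ridder (2013), Escanciano, Jacho-Ch\'avez and Lewbel (2014), and Mammen, Rothe and Schienle (2016) develop the asymptotic theory of generated regressors. Escanciano and P\'erez-Izquierdo (2023), Yang and Kimoto (2026), and Wu et al.\ (2026) allow for machine learning first steps, and Escanciano (2026) gives locally robust specification tests. Higher-order corrections weaken the $n^{-1/4}$ condition; see Mackey, Syrgkanis and Zadik (2018), Bonhomme, Jochmans and Weidner (2024), and Chernozhukov and Shi (2026). The closest such paper is Jin, Mackey and Syrgkanis (2025), which also exploits an independent first-step error, in a partially linear model. Inference in all this work relies on a convergence rate for the first step.

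Our impossibility results use a randomization over fine partitions, as in Robins and Ritov (1997), Shah and Peters (2020), and Balakrishnan, Kennedy and Wasserman (2023). The link between testability and the closure of the null is discussed by Canay, Santos and Shaikh (2013) and Bertanha and Moreira (2020). Goff, K\'edagni and Wu (2024) show that a nonseparable control function model has no testable implications beyond regularity and support conditions.

Our test inverts a distribution-free confidence set, as in Donoho (1988), with a multiscale calibration in the spirit of D\"umbgen and Spokoiny (2001). The rates are related to those of deconvolution with a known error distribution (Carroll and Hall, 1988; Fan, 1991; Dattner, Goldenshluger and Juditsky, 2011). Here the error distribution under the null is unknown and cannot be estimated uniformly. The special role of the normal distribution recalls Reiers{\o}l (1950) and Schennach and Hu (2013).\\

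\noindent\textbf{Organization of the paper}. Section \ref{sec:test} builds the test and obtains its power. Section \ref{sec:lower} gives the matching lower bounds. Section \ref{sec:app} characterizes the detectable alternatives in each model. Appendices \ref{app:upper}--\ref{app:app} contain the proofs, and Appendix \ref{app:aux} contains auxiliary lemmas.

\section{The Test}\label{sec:test}
Write $W_\beta:=D+\beta^TZ_1$, $J_\beta:=H(Z)+\beta^TZ_1$, and $G(w,v):=\Pr(u\le w|V=v)$. We allow $u$ to take the values $\pm\infty$. Let $\N_1$ be the set of distributions of $(Y,D,Z)$ satisfying (\ref{null}).

For an integer $r\ge2$ and a fixed $L>0$, let $\N_r\subset\N_1$ impose in addition that, for every $v$, the function $\partial_w^{r-2}G(\cdot,v)$ is absolutely continuous and
\[
\TV\big(\partial_w^lG(\cdot,v)\big)\le L\qquad\text{for }1\le l\le r-1 .
\]
Here $\TV$ denotes total variation. For instance, $\N_2$ allows any unimodal conditional density of $u$ bounded by $L/2$. None of these classes restricts $H$, the distribution of $Z$, the distribution of $V$, or the way $G$ depends on $v$.

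\subsection{The Test Statistic}
We observe an iid sample of size $n$, with empirical measure $\Pn$. Let $\mathcal L$ be a vector space of functions of $Z$, of fixed finite dimension, that contains the affine functions. It may also contain an estimate of $H$ computed by any method from an independent sample, on which we then condition. Let $\mathcal A$ be the class of sets
\[
\{Y\in E,\ D-h(Z)\in I,\ Z\le z\},\qquad E\subset\{0,1\},\ I\text{ an interval},\ h\in\mathcal L,\ z\in[0,1]^p .
\]
Its VC dimension $v_{\mathcal A}$ is finite. With $\omega(m):=\sqrt{m\log(e/m)}$ and $0/0:=0$, define
\[
M(P,Q):=\sup_{A\in\mathcal A}\frac{|P(A)-Q(A)|}{\omega(\max\{P(A),Q(A)\})}.
\]
For any null model $\N$, the statistic is
\begin{equation}\label{stat}
S_n(\N):=\sqrt n\,\inf_{Q\in\N}M(\Pn,Q).
\end{equation}
We reject when $S_n(\N)>c_\alpha:=C_*\sqrt{v_{\mathcal A}+\log(1/\alpha)}$, where $C_*$ is the universal constant in Lemma \ref{vc}. Probabilities are understood as outer probabilities where needed.

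\begin{prop}\label{level}
(i) For every $n$ and every $Q\in\N$, the test rejects with probability at most $\alpha$. (ii) Its power tends to one under every $P$ outside the closure of $\N$ for weak convergence.
\end{prop}

Proposition \ref{level} is elementary and holds for any model. The substantive question is how far the closure of $\N_r$ extends beyond $\N_r$.

\subsection{Assumptions and Power of the Test}
We consider alternatives under which $D=H(Z)+V$ with $V\perp Z$, while $\E\{Y|D,Z\}$ is arbitrary. Let $\Phi$ be the standard normal distribution function, and let $\mathcal F$ be the set of functions $F$ on $\R$ with $\sup|F|+\TV(F)\le16$. Our discrepancy is $d(P):=\inf_{\beta\in B}d_\beta(P)$, where
\begin{equation}\label{disc}
d_\beta(P):=\sup_{x\in\R}\ \inf_{F\in\mathcal F}\ \sup_{z}\Big|\E_P\big\{[Y\Phi(W_\beta-x)-F(J_\beta)]\,\I\{Z\le z\}\big\}\Big| .
\end{equation}
Any constant larger than 16 would give the same results.

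Under (\ref{null}), $\E\{Y\Phi(W_\beta-x)|Z\}$ is a nondecreasing function of $J_\beta$ with values in $[0,1]$, so $d(P)=0$. Conversely, suppose that $d(P)=0$ and that each $J_\beta$ is atomless. Helly's selection theorem gives a $\beta$ for which these conditional means are functions of $J_\beta$ for all $x$. They determine the distribution of $(Y,W_\beta)$ given $Z$, so (\ref{index}) holds.

\begin{hp}\label{A1}
$V$ has finite variance, density $f$ and characteristic function $\varphi$. One of the following holds, for some positive constants $c$, $C$, $C_l$.

(A) Algebraic decay of order $a>0$, with $a\ne r-1/2$:
\[
c(1+|t|)^{-a}\le|\varphi(t)|\le C(1+|t|)^{-a},\qquad|\varphi'(t)|\le C(1+|t|)^{-a-1}.
\]
Also, $f$ is bounded away from zero on compact sets, and $|f^{(l)}(v)|\le C_l(1+|v|^{-l})f(v)$ for all $v\ne0$ and $l\ge1$.

(E) Exponential decay of order $b\in(0,2]$:
\[
|\varphi(t)|\ge ce^{-C|t|^b},\qquad|\varphi(t)|+|\varphi'(t)|\le Ce^{-c|t|^b}.
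\]
Also, either $V$ is normal or $\log f$ is Lipschitz.
\end{hp}

Define the rate
\begin{equation}\label{rate}
\rho_n:=\begin{cases}
n^{-1/2}&\text{under (A) with }a<r-1/2,\\
(\log n/n)^{r/(2a+1)}&\text{under (A) with }a>r-1/2,\\
(\log n)^{-r/b}&\text{under (E).}
\end{cases}
\end{equation}

\begin{hp}\label{A2}
Under $P$, for a fixed constant $C_0\ge1$: (i) $D=H(Z)+V$, where $V\perp Z$ has the distribution in Assumption \ref{A1}; (ii) for every $\beta\in B$, $J_\beta$ has a density bounded by $C_0$; (iii) $\|H-h\|_{L_2(P)}\le C_0\rho_n^{1/r}$ for some $h\in\mathcal L$.
\end{hp}

Both assumptions concern the alternative only. Case (A) covers the symmetric gamma distributions, $\varphi(t)=(1+t^2)^{-a/2}$, which include the Laplace distribution ($a=2$). Case (E) covers the normal distribution ($b=2$), and the logistic and finite-variance Student distributions ($b=1$). The conditions on $f$ are used only for the lower bound.

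Assumption \ref{A2}(iii) is automatic when $H$ is linear. With normal errors it asks for a first-step rate of only $(\log n)^{-1/2}$. It is not needed for consistency; see Section \ref{sec:app}.

\begin{thm}\label{upper}
Let Assumption \ref{A1} hold and let $\alpha,\alpha'\in(0,1)$. There are $C$ and $n_0$ with the following property. For $n\ge n_0$, the test that rejects when $S_n(\N_r)>c_\alpha$ has power at least $1-\alpha'$ under every $P$ that satisfies Assumption \ref{A2} and $d(P)\ge C\rho_n$.
\end{thm}

The proof is in Appendix \ref{app:upper}. Its idea is the following. Suppose that a null distribution $Q$ fits data drawn from $P$. Its first step and its error distribution may be very different from those of $P$. Under $Q$, however, the residual $D-h(Z)$ is the error plus an independent variable. It follows that, over a band of frequencies, the error distribution of $Q$ \emph{divides} that of $P$, with a quotient of bounded total variation. Deconvolving by the unknown null error is then no harder than deconvolving by $f$.

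This lets us replace a function of the unobserved index $J_\beta$ by a function $g$ of the observed $W_\beta$ with nearly the same conditional mean. Such a $g$ resembles the bridge functions of Miao, Geng and Tchetgen Tchetgen (2018). The resulting moment conditions contain no generated regressor, so they can be transferred from $Q$ to $P$.

The test does not use $a$, $b$ or $\varphi$. Fixing $\beta$ in (\ref{stat}) also gives a confidence set for $\beta$ with finite-sample coverage. The proof shows that, with probability at least $1-\alpha'$, each of its elements satisfies $d_\beta(P)\le C\rho_n$.

\section{The Lower Bound}\label{sec:lower}
We call $P$ \emph{undetectable} from $\N$ if $\E_P\phi\le\sup_{Q\in\N}\E_Q\phi$ for every sample size and every test $\phi$. The following lemma makes precise the idea that a rough first step acts as an unobserved instrument.

\begin{lem}\label{hidden}
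Fix an atomless distribution for $Z$. Let $\mathsf K(\cdot|z,\xi)$, with $\xi\in[0,1]$, be a Markov kernel for $(Y,D)$. Suppose that, for every measurable $s$, the distribution with conditional law $\mathsf K(\cdot|z,s(z))$ belongs to $\N$. Then the distribution with conditional law $\int_0^1\mathsf K(\cdot|z,\xi)\,d\xi$ is undetectable from $\N$.
\end{lem}

\begin{thm}\label{lower}
Let Assumption \ref{A1} hold and let $\alpha'>0$. There are $c>0$ and distributions $P^{(n)}$ satisfying Assumption \ref{A2}, with $Z$ uniform and a fixed linear $H$, such that for all large $n$
\[
d(P^{(n)})\ge c\rho_n\qquad\text{and}\qquad\E_{P^{(n)}}\phi\le\sup_{Q\in\N_r}\E_Q\phi+\alpha'\quad\text{for every test }\phi .
\]
\end{thm}

Both results are proved in Appendix \ref{app:lower}. Theorems \ref{upper} and \ref{lower} show that $\rho_n$ is the minimax separation rate, for each fixed error distribution in Assumption \ref{A1}.

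Under $P^{(n)}$, the conditional mean of $Y$ depends only on $(D,Z_1,H(Z))$. So these alternatives satisfy the exclusion restriction maintained by Lapenta (2022), and they violate the index restriction (\ref{index}). With $r=1$ and normal errors, any test that reliably detects discrepancies of order $n^{-1/2}$, or even of order $1/\log n$, must have size close to one over $\N_1$. This does not contradict the pointwise validity of Lapenta's test under smoothness. It measures how much that smoothness contributes.

\section{Main Applications}\label{sec:app}
We now turn to fixed alternatives. Call $P$ \emph{regular} if three conditions hold: $D=H(Z)+V$ with $V\perp Z$; the characteristic function of $V$ is nonzero on a dense set; and $J_\beta$ is atomless for all $\beta\in B$. The second condition holds whenever $V$ has an exponential moment or is infinitely divisible. No smoothness or approximability of $H$ is required.\\

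\noindent\textbf{Binary choice with a nonparametric control function}.

\begin{thm}\label{bp}
The test based on $S_n(\N_1)$ is consistent against every regular $P\notin\N_1$.
\end{thm}

This includes alternatives that satisfy (\ref{index}) but violate the monotonicity implied by (\ref{null}). The condition on the characteristic function cannot be dropped: Appendix \ref{app:lower} ends with a counterexample.\\

\noindent\textbf{Binary choice with a linear control function}. Fix $\bar\gamma>0$. Let $\N^{RV}\subset\N_1$ impose $u=\varepsilon-\gamma V$, where $|\gamma|\le\bar\gamma$ and $\varepsilon\perp(V,Z)$ has an arbitrary distribution on $[-\infty,\infty]$. This is the semiparametric Rivers--Vuong model. A distribution is \emph{indecomposable} if it is not that of a sum of two independent nondegenerate variables.

\begin{thm}\label{rv}
Fix a distribution for $V$ whose characteristic function is nonzero on a dense set.

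(i) If it is normal or indecomposable, the test based on $S_n(\N^{RV})$ is consistent against every regular $P\notin\N^{RV}$ with this error distribution.

(ii) Otherwise, some regular $P\notin\N^{RV}$ with this error distribution is undetectable from $\N^{RV}$.
\end{thm}

Part (ii) applies to logistic, Laplace, uniform, Student and chi-squared errors. A classical indecomposable distribution has density $v^2\Phi'(v)$; see Linnik and Ostrovskii (1977). Thus normal errors give the slowest rate in (\ref{rate}), yet among decomposable errors they are the only ones for which this model can be tested consistently.\\

\noindent\textbf{Mean independent control functions}. Lapenta (2022) requires only $\E\{V|Z\}=0$. Let $\N^{MI}$ be the model
\[
Y=\I\{W_\beta+\gamma V\ge\varepsilon\},\qquad V=D-\E\{D|Z\},\qquad\beta\in B,\ \gamma\in\R,
\]
with $\varepsilon$ standard normal and independent of $(D,Z)$. It is contained in both binary choice models of that paper, so the next result applies to them as well.

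\begin{prop}\label{mi}
Suppose that, under $P$, $Z$ is atomless, $D$ has a positive density on $\R$ given $Z$, and $0<\E\{Y|D,Z\}<1$. Then $P$ is undetectable from $\N^{MI}$.
\end{prop}

\noindent\textbf{Sample selection}. Let $D\in\{0,1\}$ be a selection indicator and $Y\le D$ the observed binary outcome. Let $\mathcal G$ be a set of continuous functions on $\R\times[0,1]$ with $0\le G(t,h)\le h$, compact under locally uniform convergence. The model $\N^S$ states that, for some $\beta\in B$ and $G\in\mathcal G$,
\[
\E\{Y|Z\}=G(\beta^TZ_1,H(Z)),\qquad H(Z)=\E\{D|Z\}.
\]
Let $\underline G$ and $\overline G$ be the convex and concave envelopes of $G$ in its second argument.

\begin{prop}\label{sel}
Let $Z$ be atomless under $P$. If, for some $\beta\in B$ and $G\in\mathcal G$,
\begin{equation}\label{hull}
\underline G(\beta^TZ_1,H(Z))\le\E\{Y|Z\}\le\overline G(\beta^TZ_1,H(Z))\quad\text{almost surely},
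\end{equation}
then $P$ is undetectable from $\N^S$. Otherwise, the test based on $S_n(\N^S)$ is consistent against $P$.
\end{prop}

The two envelopes coincide only when $G$ is linear in the propensity score, that is, when there is no selection bias. The results of this section are proved in Appendix \ref{app:app}.

\section*{Appendix}
\appendix
Constants $c$ and $C$ may change from line to line. They do not depend on $n$, or on the particular $P$ and $Q$ in the stated classes.

For a finite signed measure $\sigma$ on $\R$, let $\|\sigma\|$ be its total variation norm and $\widehat\sigma(t):=\int e^{itx}\sigma(dx)$. We identify integrable functions with measures. We write
\[
(\sigma\star F)(x):=\int F(x+y)\,\sigma(dy),\qquad\text{so that}\qquad\sigma\star(\tau\star F)=(\sigma*\tau)\star F .
\]
For a kernel $k$, let $k_S(x):=Sk(Sx)$.

Fix an even Schwartz function $K$ with $\widehat K=1$ on $[-1,1]$, $\widehat K=0$ outside $[-2,2]$, and $\|K\|\le2$. For example, let $\widehat K$ be the convolution of the indicator of $[-1.5,1.5]$, the uniform density on $[-0.4,0.4]$, and a smooth even density on $[-0.1,0.1]$. The Cauchy--Schwarz inequality then gives $\|K\|\le\sqrt{3/0.8}$. Put $K^{[0]}:=K$ and $K^{[l]}:=K_{2^l}-K_{2^{l-1}}$ for $l\ge1$. Finally, let
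\[
\kappa(T):=\inf\{\|\sigma\|:\ \widehat\sigma\varphi=1\text{ on }[-2T,2T]\}.
\]

\section{Size and Power Analysis}\label{app:upper}
\subsection{Proof of Proposition \ref{level}}
Part (i) follows from Lemma \ref{vc}(i). For (ii), note that $\mathcal A$ contains all lower orthants, and that uniform convergence on these implies weak convergence. Hence $\inf_{Q\in\N}\sup_{A}|P(A)-Q(A)|>0$, where the supremum is over lower orthants. Since $\omega\le1$, the Glivenko--Cantelli theorem gives $S_n(\N)\to\infty$. \hfill\emph{[Q.E.D.]}

\subsection{Proof of Theorem \ref{upper}}
By Lemma \ref{vc}(i), the event $\sqrt nM(\Pn,P)\le c_{\alpha'}$ has probability at least $1-\alpha'$. Suppose that it occurs and that the test does not reject. Then some $Q\in\N_r$ has $\sqrt nM(\Pn,Q)\le c_\alpha+1$. By Lemma \ref{vc}(ii), for $n$ large,
\begin{equation}\label{close}
|P(A)-Q(A)|\le\frac{C\omega(m)}{\sqrt n}\quad\text{whenever }A\in\mathcal A,\ P(A)\le m,\ \frac{(\log n)^2}{n}\le m\le1 .
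\end{equation}
Let $\beta$, $H^Q$ and $Q_V$ be the coefficient, first step and error distribution of $Q$. Put $J^Q:=H^Q(Z)+\beta^TZ_1$ and $W:=W_\beta$. It suffices to show that (\ref{close}) implies $d_\beta(P)\le C\rho_n$.

Let $h$ be as in Assumption \ref{A2}(iii). For a small constant $c_0$ fixed below, choose $T=2^N$ of order $\rho_n^{-1/r}$ such that
\begin{equation}\label{T}
T\le\sqrt n,\qquad T\|H-h\|_{L_2(P)}\le c_0,\qquad\kappa(T)\sqrt{T\log n/n}\le c_0 .
\end{equation}
Under (E) we also require $\kappa(T)\le n^{1/4}$. By Lemma \ref{kappa} and (\ref{rate}), all this holds for large $n$ when $T\rho_n^{1/r}$ is small enough. For $0\le l\le N$, choose $\sigma_l$ with $\widehat\sigma_l\varphi=1$ on $[-2^{l+1},2^{l+1}]$ and $\|\sigma_l\|\le2\kappa(2^l)$.\\

\noindent\emph{Step 1: the null error divides the true error.} We construct a signed measure $\tau$ with
\begin{equation}\label{divide}
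\|\tau\|\le4,\qquad\widehat\tau\,\widehat Q_V=\varphi\ \text{ on }[-2T,2T].
\end{equation}
Let $\nu_P$ and $\nu_Q$ be the distributions of $D-h(Z)$ under $P$ and $Q$. By independence,
\[
\nu_P=f*\pi_P,\qquad\nu_Q=Q_V*\pi_Q,
\]
where $\pi_P$ is the distribution of $(H-h)(Z)$ under $P$, and $\pi_Q$ is that of $(H^Q-h)(Z)$ under $Q$.

Let $\mu_1:=(\delta_0-\pi_P)*K_{2T}$. For $c_0$ small, $\|\mu_1\|\le2T\|K'\|\,\E_P|H-h|\le1/2$. So $\tau_1:=\sum_{j\ge0}\mu_1^{*j}$ has norm at most 2, and $\widehat\tau_1\widehat\pi_P=1$ on $[-2T,2T]$.

Next let $\mu_2:=\sigma_N*\tau_1*(\nu_P-\nu_Q)*K_{2T}$. By Lemma \ref{kernel}(ii) and (\ref{T}), for $c_0$ small,
\[
\|\mu_2\|\le C\kappa(T)\sqrt{T\log n/n}\le1/2 .
\]
So $\tau_2:=\sum_{j\ge0}\mu_2^{*j}$ has norm at most 2. On $[-2T,2T]$ we have $\widehat\mu_2=1-\widehat\nu_Q/\widehat\nu_P$, and hence $\widehat\tau_2\widehat\nu_Q=\widehat\nu_P$.

Set $\tau:=\tau_1*\tau_2*\pi_Q$. On the same band, $\widehat\tau\widehat Q_V=\widehat\tau_1\widehat\tau_2\widehat\nu_Q=\widehat\tau_1\widehat\nu_P=\varphi$. This proves (\ref{divide}).\\

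\noindent\emph{Step 2: the null index is not concentrated.} We show that
\begin{equation}\label{conc}
\sup_yQ(|J^Q-y|\le1/T)\le C/T .
\end{equation}
Let $k\ge0$ be a Schwartz function with $k\ge1$ on $[-1,1]$ and $\widehat k$ supported in $[-2,2]$. Put $\tilde k:=(\sigma_N*\tau)\star k_T$. By (\ref{divide}), $Q_V\star\tilde k=k_T$ and $f\star\tilde k=\tau\star k_T$. Therefore
\[
\E_Q\tilde k(W-y)=\E_Qk_T(J^Q-y),\qquad\E_P\tilde k(W-y)=\E_P(\tau\star k_T)(J_\beta-y)\le4C_0\|k\| .
\]
By Lemma \ref{kernel}(i) and (\ref{T}), the two expectations differ by at most
\[
C\|\sigma_N*\tau\|\sqrt{T\log(eT)/n}\le C .
\]
Since $k_T\ge T$ on $[-1/T,1/T]$, (\ref{conc}) follows.\\

\noindent\emph{Step 3: smoothing the link.} Fix $x$. Under $Q$ we have $\E\{Y\Phi(W-x)|Z\}=F(J^Q)$, where
\[
F(j):=\int G(j+v,v)\,\Phi(j+v-x)\,Q_V(dv).
\]
This function is nondecreasing with values in $[0,1]$. By Leibniz's rule and the definition of $\N_r$, its $r$th distributional derivative is a measure $\mu$ with $\|\mu\|\le C$, uniformly in $x$.

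The difference between $F(j+y)$ and its Taylor polynomial of degree $r-1$ at $j$ is at most $|y|^{r-1}|\mu|([j-|y|,j+|y|])$. The kernel $K$ integrates to one and its other moments vanish. So, for $S\ge1$,
\[
|F-K_S\star F|(j)\le CS^{1-r}\int(1+S|j-y|)^{-2}\,|\mu|(dy).
\]
Integrating over $j$, first with respect to Lebesgue measure and then using (\ref{conc}), gives
\begin{equation}\label{smooth}
\|K^{[l]}\star F\|\le C2^{-lr}\quad(l\ge1),\qquad\E_Q|F-K_T\star F|(J^Q)\le CT^{-r}.
\end{equation}

\noindent\emph{Step 4: removing the generated regressor.} Define the bounded functions
\[
g_l:=(\sigma_l*\tau*K^{[l]})\star F,\qquad g:=\sum_{l=0}^Ng_l,\qquad F^\circ:=(\tau*K_T)\star F .
\]
The transform of $K^{[l]}$ is supported in $[-2^{l+1},2^{l+1}]$. Hence (\ref{divide}) gives
\[
Q_V\star g=K_T\star F,\qquad f\star g=F^\circ .
\]
Moreover $\sup|F^\circ|+\TV(F^\circ)\le4\cdot2\cdot2$, so $F^\circ\in\mathcal F$. Let
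\[
m_z:=[Y\Phi(W-x)-g(W)]\,\I\{Z\le z\},
\]
which is a function of the observed variables. Conditioning on $Z$ and using (\ref{smooth}),
\begin{equation}\label{two}
|\E_Qm_z|\le CT^{-r},\qquad\E_Pm_z=\E_P\{[Y\Phi(W-x)-F^\circ(J_\beta)]\,\I\{Z\le z\}\}.
\end{equation}

\noindent\emph{Step 5: transferring the moment.} Both $\Phi(\cdot-x)$ and $g_0$ have supremum and total variation at most $C$. By (\ref{close}) with $m=1$ and inequality (\ref{parts}) below, they contribute at most $C/\sqrt n$ to $|\E_Pm_z-\E_Qm_z|$.

For $l\ge1$ and $S=2^{l+1}$ we have $g_l(w)=\int g_l(y)K_S(w-y)\,dy$. Also, $\|g_l\|\le C\kappa(2^l)2^{-lr}$ by (\ref{smooth}). Applying Lemma \ref{kernel}(i) to each $g_l$ and combining with (\ref{two}), we obtain
\begin{equation}\label{master}
d_\beta(P)\le CT^{-r}+\frac C{\sqrt n}\sum_{l=0}^N\kappa(2^l)\,2^{-l(r-1/2)}\sqrt{l+1}.
\end{equation}
The first term is of order $\rho_n$. We bound the second by Lemma \ref{kappa}. Under (A) with $a<r-1/2$, the sum is bounded. Under (A) with $a>r-1/2$, the second term is at most $CT^{-r}T^{a+1/2}\sqrt{\log n/n}\le CT^{-r}$. Under (E), it is at most $Cn^{-1/4}$. In every case $d_\beta(P)\le C\rho_n$. \hfill\emph{[Q.E.D.]}

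\section{Lower Bound Analysis}\label{app:lower}
\subsection{Proof of Lemma \ref{hidden}}
Partition $[0,1]^p$ into $N$ sets of probability $1/N$. Let $s$ be constant on each set, with independent uniform values. Conditionally on $Z_1,\dots,Z_n$ (here the sampled values of $Z$) lying in distinct sets, the average over $s$ of the null sample distributions equals the sample distribution under the mixture. The complementary event has probability at most $n^2/N$. So the power of any test at the mixture is at most its size plus $n^2/N$. Let $N\to\infty$. \hfill\emph{[Q.E.D.]}

\subsection{Proof of Theorem \ref{lower}}
Let $Z=(Z^{(1)},\dots,Z^{(p)})$ be uniform. Fix $\beta_0\in B$ and let $H(Z)=s_0Z^{(p)}$. We take $s_0\ge1$ so large that the intervals $[\beta^Tz_1,\beta^Tz_1+s_0]$, for $\beta\in B$ and $z_1\in[0,1]^{p_1}$, contain a common open interval $I_0$. Assumption \ref{A2}(ii)--(iii) then holds. Write $W:=W_{\beta_0}$ and $J:=J_{\beta_0}$, and let $\mathcal J$ be the range of $J$.

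We fix the following objects.
\begin{itemize}
\item $\Theta$ is a closed interval of length one with $\min\Theta>\max\mathcal J+1$.
\item $\zeta(z):=\cos(2\pi z^{(1)})$. It is orthogonal to all affine functions.
\item $G_0(w):=\Phi(w/s_1)$, with $s_1$ so large that $G_0$ satisfies the bounds defining $\N_r$ with $L/2$.
\item $\lambda$ is a smooth probability density with compact support.
\item $\Gamma(x):=x^{r-1}\I\{x\ge0\}\chi(x)$, where $\chi\ge0$ is smooth, supported in $[-1,1]$, and equal to one near zero.
\end{itemize}

\noindent\emph{Step 1: factorizing the error.} We write $f=f_1*\pi$, where $\pi$ is a probability measure and $f_1$ is a density bounded away from zero on compact sets. If $V$ is normal, take both factors normal, with half its variance.

Otherwise, choose a density $\varrho$ as follows. Under (E) it is standard normal. Under (A) it is smooth, has compact support, and is a positive constant on $\Theta+[-1,1]-\mathcal J$. In both cases $\varrho*f\le C_1f$ for some $C_1\ge1$. Under (E) this holds because $\log f$ is Lipschitz. Under (A) it holds because $\log f$ is Lipschitz on each half-line $\pm v\ge1$ and $f$ is bounded below on compact sets. With $\epsilon:=1/(3C_1)$, put
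\begin{equation}\label{factor}
\pi:=\frac{\delta_0+\epsilon\varrho}{1+\epsilon},\qquad f_1:=(1+\epsilon)\sum_{j\ge0}(-\epsilon)^j\varrho^{*j}*f .
\end{equation}
Then $f_1*\pi=f$ and $f_1\ge f/2$, so $f_1$ is a probability density.

For $\theta\in\Theta$ and $j\in\mathcal J$, let $\Lambda(j):=\int\Gamma(j+x-\theta)\,\pi(dx)$. The atom of $\pi$ does not contribute, so $\Lambda$ is smooth. Under (A) it is a constant that does not depend on $\theta$. Under (E) we use a single fixed $\theta$.\\

\noindent\emph{Step 2: the alternatives.} For a small constant $c_1>0$ and $|\eta|\le1$, define $P^\eta$ by $W=J+V$, where $V\perp Z$ has density $f$, and
\begin{equation}\label{alt}
\E\{Y|W,Z\}=G_0(W)+c_1\,\frac{\lambda(W)\,[\Lambda(J)+c_1\eta\,\zeta(Z)]}{f(V)} .
\end{equation}
The perturbation vanishes unless $(W,V)$ lies in a compact set. So, for $c_1$ small, the conditional probabilities of $Y=1$ and $Y=0$ are at least $G_0(W)/2$ and $(1-G_0(W))/2$. We claim that
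\begin{equation}\label{sep}
d(P^\eta)\ge c|\eta| .
\end{equation}

We have $\E\{Y|Z\}=F_0(J)+c_1^2\eta\zeta(Z)$, where $F_0(j):=\E G_0(j+V)+c_1\Lambda(j)$. For $c_1$ small, $c\le F_0'\le C$ on $\mathcal J$. Fix $\beta\in B$ and let $t:=\beta-\beta_0$. Let $k$ be a smooth density supported in $I_0$, and let $e(Z_1)$ be smooth with mean zero. Changing variables from $Z^{(p)}$ to $J_\beta$ shows that $\E\{e(Z_1)k(J_\beta)F(J_\beta)\}=0$ for every bounded $F$, and that
\begin{equation}\label{wit}
s_0\,\E\{e(Z_1)k(J_\beta)Y\}=\int k(j)\,\E\{e(Z_1)F_0(j-t^TZ_1)\}\,dj+c_1^2\eta\,\E\{e\zeta\}.
\end{equation}
Apply the fundamental theorem of calculus in each coordinate. It represents $e(Z_1)k(J_\beta)$ as an integral of the indicators $\I\{Z\le z\}$ against a signed measure. The norm of this measure is bounded uniformly in $\beta$ for the two choices of $e$ below. Letting $x\to-\infty$ in (\ref{disc}), we see that (\ref{wit}) is at most $Cd_\beta(P^\eta)$ in absolute value.

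If $t\ne0$, first take $e=t^T(Z_1-\E Z_1)/|t|$. Then $\E\{e\zeta\}=0$, and $F_0'\ge c$ gives $|t|\le Cd_\beta(P^\eta)$. Next take $e=\zeta$. This gives $|\eta|\le C(d_\beta(P^\eta)+|t|)$. Together these inequalities prove (\ref{sep}).\\

\noindent\emph{Step 3: undetectable distributions.} For $\theta\in\Theta$, let
\[
G_\theta(w,v):=G_0(w)+c_1\,\lambda(w)\,\Gamma(w-v-\theta)/f_1(v).
\]
The perturbation is supported in a fixed compact set, on which $G_0'$ and $f_1$ are bounded below. As a function of $w$ it has derivative at most $Cc_1$ in absolute value, apart from one upward jump when $r=1$. Its derivatives up to order $r-1$ have total variation at most $Cc_1$. So, for $c_1$ small, $G_\theta(\cdot,v)$ is a distribution function that is admissible in $\N_r$.

Let $\psi$ be a function with $\int\psi=0$. Suppose that $|\psi(j-\theta)|$ is at most a constant times the density of the continuous part of $\pi$ at $j-j_0$, for all $j\in\R$ and $j_0\in\mathcal J$. For $c_1$ small,
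\[
\pi_z(dj):=\pi(dj-J(z))+c_1\zeta(z)\,\psi(j-\theta)\,dj
\]
is then a probability measure. Given $Z=z$, draw an index $J'$ from $\pi_z$ and an independent error $V'$ from $f_1$. Put $W=J'+V'$, and let $Y=1$ with probability $G_\theta(W,V')$. Call the resulting distribution $Q_\theta$.

If $J'$ is replaced by any measurable function of $Z$, we obtain an element of $\N_r$. By Lemma \ref{hidden}, $Q_\theta$ is undetectable from $\N_r$.

Put $\gamma:=f_1*\psi$ and $\eta:=\int\Gamma\psi$. Under $Q_\theta$, the density of $W$ given $Z$ is $f(w-J)+c_1\zeta\gamma(w-\theta)$. The part of it that corresponds to $Y=1$ is
\[
\int G_\theta(w,w-j)f_1(w-j)\,\pi_z(dj)=G_0(w)[f(w-J)+c_1\zeta\gamma(w-\theta)]+c_1\lambda(w)[\Lambda(J)+c_1\eta\zeta].
\]
Comparing with (\ref{alt}), the conditional densities of $(Y,W)$ under $Q_\theta$ and $P^\eta$ differ by exactly
\begin{equation}\label{diff}
c_1\,\zeta(z)\,\gamma(w-\theta)\,G_0(w)^y(1-G_0(w))^{1-y}.
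\end{equation}
It remains to choose $\psi$ so that $\eta$ is large and $\gamma$ is small. In each case below, the domination constant does not depend on $n$.\\

\noindent\emph{Step 4: case (A) with $a<r-1/2$.} Take $\psi=0$. Then $Q_\theta=P^0$, so $P^0$ is undetectable. The chi-squared divergence of $P^\eta$ from $P^0$ is at most $C\eta^2$. With $\eta=c/\sqrt n$ and $c$ small, the two sample distributions are within total variation distance $\alpha'$. The result follows from (\ref{sep}).\\

\noindent\emph{Step 5: case (E).} Let $\psi_0$ be a centered normal density whose variance is smaller than that of the continuous part of $\pi$. For $T\ge1$, take
\[
\psi(x):=T^{-1}\frac{d}{dx}\big[\psi_0(x)\sin(Tx-r\pi/2)\big].
\]
It satisfies the conditions of Step 3. For smooth $k$, repeated integration by parts gives
\[
\int\Gamma(x)k(x)e^{iTx}\,dx=(r-1)!\,k(0)(i/T)^r+O(T^{-r-1}).
\]
Hence $\eta=(r-1)!\,\psi_0(0)T^{-r}+O(T^{-r-1})$.

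Next, $|\widehat\psi(t)|+|\widehat\psi'(t)|\le Ce^{-c(|t|-T)^2}$. By Assumption \ref{A1}(E) and inequality (\ref{cb}) below, $\|f*\psi\|\le Ce^{-cT^b}$. The same type of bound holds for $\gamma$. This follows from (\ref{factor}) or, if $V$ is normal, from the same argument applied to $f_1$.

Take $T=C(\log n)^{1/b}$ with $C$ large. Then $n\|\gamma\|\to0$. By (\ref{diff}), the total variation distance between the sample distributions under $Q_\theta$ and $P^\eta$ tends to zero. Since $\eta$ is of order $\rho_n$, the result follows from (\ref{sep}).\\

\noindent\emph{Step 6: case (A) with $a>r-1/2$.} Fix an integer $m>4a+2$, so that $m>r$. Let $\psi_0$ be smooth and supported in $[-1,1]$, with $\psi_0^{(m-r)}(0)\ne0$. Take $\psi(x):=\psi_0^{(m)}(Tx)$. It satisfies the conditions of Step 3, and for $T$ large
\[
\eta=(-1)^r(r-1)!\,\psi_0^{(m-r)}(0)\,T^{-r}.
\]
Neither $\eta$ nor $\Lambda$ depends on $\theta$. So the same alternative $P^\eta$ serves for all $\theta\in\Theta$.

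We need two bounds on $\gamma$:
\begin{equation}\label{gam}
\int\gamma^2\le CT^{-2a-1},\qquad|\gamma(v)|\le CT^{-m/2}f(v)\quad\text{for }|v|\ge T^{-1/2}.
\end{equation}
The first follows from Plancherel's identity, since $|\widehat f_1(t)|\le C|t|^{-a}$ and $|\widehat\psi(t)|=T^{-1}|t/T|^m|\widehat\psi_0(t/T)|$.

For the second, Assumption \ref{A1}(A) with $l=1$ gives $f(v-x)\le Cf(v)$ when $|x|\le\min\{1,|v|/2\}$. Thus, for $|v|\ge T^{-1/2}$,
\[
|f*\psi|(v)=T^{-m}\Big|\int f^{(m)}(v-x)\psi_0(Tx)\,dx\Big|\le CT^{-m/2}f(v).
\]
Also, $\varrho*\psi$ is bounded by $CT^{-m}$ and is supported in a fixed compact set. So $|f*\varrho*\psi|\le CT^{-m}f$. The terms $j\ge1$ in (\ref{factor}) therefore contribute at most $CT^{-m}f$ to $\gamma$. This proves (\ref{gam}).

Let $\bar f:=\min\{f,1\}$. Then $f(w-j)\ge c\bar f(w-\theta)$ for $j\in\mathcal J$ and $\theta\in\Theta$. Since $a>1/2$, $f$ is square integrable, and so $\int f^2/\bar f<\infty$. By (\ref{gam}),
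\begin{equation}\label{gam2}
\int\gamma^2/\bar f\le CT^{-2a-1},\qquad\int_{|v|\ge T^{-1/2}}\gamma^2/\bar f\le CT^{-m}.
\end{equation}
Let $\theta$ run over a grid in $\Theta$ with spacing $2T^{-1/2}$, which has $N\ge c\sqrt T$ points. By (\ref{diff}),
\[
c_{\theta\theta'}:=\int\frac{(dQ_\theta-dP^\eta)(dQ_{\theta'}-dP^\eta)}{dP^\eta}\quad\text{satisfies}\quad|c_{\theta\theta'}|\le C\,\E\int\frac{|\gamma(w-\theta)\gamma(w-\theta')|}{f(w-J)}\,dw .
\]
If $\theta\ne\theta'$, each $w$ is at distance at least $T^{-1/2}$ from one of them. So (\ref{gam2}) and the Cauchy--Schwarz inequality give $c_{\theta\theta}\le CT^{-2a-1}$ and $|c_{\theta\theta'}|\le CT^{-m/2}$.

The chi-squared divergence of $N^{-1}\sum_\theta Q_\theta^{\otimes n}$ from $(P^\eta)^{\otimes n}$ is therefore
\[
\frac1{N^2}\sum_{\theta,\theta'}(1+c_{\theta\theta'})^n-1\le\frac1N\exp(CnT^{-2a-1})+\exp(CnT^{-m/2})-1 .
\]
With $T=(C_2n/\log n)^{1/(2a+1)}$ and $C_2$ large, this tends to zero. Each $Q_\theta$ is undetectable and $|\eta|$ is of order $\rho_n$. The result follows from (\ref{sep}). \hfill\emph{[Q.E.D.]}

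\subsection{An Error Distribution with an Undetectable Alternative}
Let $s(v):=(\sin v/v)^4$, and let $f$ be proportional to $s(v)+s(v+\pi/2)$. Then $\varphi$ vanishes outside $[-4,4]$. Also, $f$ is of exact order $(1+|v|)^{-4}$, so $f*f\le Cf$. Steps 1--3 above therefore apply with $\varrho=f$, a fixed $\theta$, and any Schwartz function $\psi$ of integral zero.

Since $\Gamma$ is nonzero and has compact support, we can choose $\psi$ with $\widehat\psi=0$ on $[-4,4]$ and $0<\eta\le1$. Then $\gamma=0$, so $P^\eta=Q_\theta$ is undetectable. By (\ref{sep}), $P^\eta\notin\N_1$.

\section{Proofs for Section \ref{sec:app}}\label{app:app}
\subsection{Proof of Theorem \ref{bp}}
By Proposition \ref{level}, it suffices to show that a regular $P$ belongs to $\N_1$ whenever it is the weak limit of some $Q_k\in\N_1$. Let $(\beta_k,H_k,u_k,V_k)$ generate $Q_k$, and normalize $V_k$ to have median zero. By independence, $Q_k(|H_k(Z)|>x)\le2Q_k(|D|>x)$. So $H_k(Z)$ is tight, and hence so is $V_k$.

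Along a subsequence, $\beta_k\to\beta$ and $(Y,Z,H_k(Z),V_k,u_k)$ converges in distribution to some $(Y,Z,H^*,V^*,u)$, with $u\in[-\infty,\infty]$. In the limit $(u,V^*)\perp(Z,H^*)$. With $D:=H^*+V^*$, the vector $(Y,D,Z)$ has distribution $P$. By Skorokhod's representation, $Y=\I\{W_\beta\ge u\}$ on the event $u\ne W_\beta$.

Let $H$ and $V$ be the first step and error of $P$, and put $\Delta:=H^*-H(Z)$. Then $V=V^*+\Delta$, and
\[
\E e^{itV}=\E\{e^{itV}|Z\}=\E e^{itV^*}\,\E\{e^{it\Delta}|Z\}.
\]
So $\E\{e^{it\Delta}|Z\}$ is nonrandom for $t$ in a countable dense set. By continuity, $\Delta\perp Z$. Thus $Z$, $\Delta$ and $(u,V^*)$ are mutually independent, and $(u,V)\perp Z$.

Finally, $u=W_\beta$ means $J_\beta=u-V$. This has probability zero, because $J_\beta$ is atomless and independent of $u-V$. Hence $P\in\N_1$. \hfill\emph{[Q.E.D.]}

\subsection{Proof of Theorem \ref{rv}}
We use two classical results on independent variables $X_1$ and $X_2$; see Kagan, Linnik and Rao (1973). By Cram\'er's theorem, if $X_1+X_2$ is normal, then both are normal. By the Darmois--Skitovich theorem, if $X_1+X_2$ is independent of $a_1X_1+a_2X_2$ with $a_1a_2\ne0$, then both are normal. In these statements constants count as normal.

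(i) Let $P$ be a regular weak limit of elements of $\N^{RV}$. Repeat the previous proof, also extracting limits of $\gamma_k$ and $\varepsilon_k$. We obtain
\[
V=V^*+\Delta,\qquad Y=\I\{W_\beta+\gamma V^*\ge\varepsilon\},
\]
with $Z$, $\Delta$, $V^*$ and $\varepsilon$ mutually independent. We claim that $V^*=cV+e$ for some $c\in[0,1]$ and $e\perp V$. If $V$ is indecomposable, then $\Delta$ or $V^*$ is constant, and the claim holds with $c=1$ or $c=0$. If $V$ is normal, it follows from Cram\'er's theorem by linear projection. Hence
\[
Y=\I\{W_\beta+c\gamma V\ge\varepsilon-\gamma e\},\qquad\varepsilon-\gamma e\perp(V,Z),
\]
and $P\in\N^{RV}$. Proposition \ref{level} concludes.

(ii) Write $V=V^*+\Delta$ with independent nondegenerate summands. Let $Z$ be uniform and $\varepsilon$ standard normal, with all these variables independent. Fix $\beta\in B$, put $H(Z):=\Phi^{-1}(Z^{(p)})$, and define $P$ by
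\[
D=H(Z)+V,\qquad Y=\I\{W_\beta+\bar\gamma V^*\ge\varepsilon\}.
\]
This $P$ is regular. It is undetectable from $\N^{RV}$ by Lemma \ref{hidden}, with $\Delta$ as the unobserved part of the first step.

Suppose that $P\in\N^{RV}$, with control coefficient $\gamma$. The first step of $P$ is unique up to a constant. Fix a typical value of $Z_1$ and note that $H(Z)$ has a positive density on $\R$. We obtain a function $F$ such that, for almost all $v$ and Lebesgue almost all $w$,
\[
\Pr(\varepsilon-\bar\gamma V^*\le w\,|\,V=v)=F(w+\gamma v).
\]
Hence $\varepsilon-\bar\gamma V^*+\gamma V$ is independent of $V$. The characteristic function of $\varepsilon$ has no zeros, so
\[
(\bar\gamma-\gamma)V^*-\gamma\Delta\ \perp\ V^*+\Delta .
\]
If $\gamma\notin\{0,\bar\gamma\}$, the Darmois--Skitovich theorem makes $V$ normal, a contradiction. If $\gamma=0$, then $V^*\perp V$, and so $\E e^{it\Delta}=\E e^{itV}\,\E e^{-itV^*}=|\E e^{itV^*}|^2\,\E e^{it\Delta}$. This forces $|\E e^{itV^*}|=1$ near zero, so $V^*$ is degenerate, again a contradiction. The case $\gamma=\bar\gamma$ is symmetric. \hfill\emph{[Q.E.D.]}

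\subsection{Proof of Proposition \ref{mi}}
Let $S:=D-Y$ and $\varpi:=P(Y=1|S,Z)$. The assumptions give $0<\varpi<1$ almost surely. Given $(S,Z)$, the variable $D$ has mean $S+\varpi$ and residual $V':=Y-\varpi$. This residual is positive if $Y=1$ and negative if $Y=0$.

Fix $\beta\in B$ and an independent standard normal $\varepsilon$. Let $Y_\gamma:=\I\{W_\beta+\gamma V'\ge\varepsilon\}$, and let $P_\gamma$ be the distribution of $(Y_\gamma,D,Z)$. If $S$ is replaced by a measurable function of $Z$, we obtain an element of $\N^{MI}$. So $P_\gamma$ is undetectable by Lemma \ref{hidden}. As $\gamma\to\infty$ we have $\Pr(Y_\gamma\ne Y)\to0$, so $P_\gamma\to P$ in total variation. Hence $P$ is undetectable. \hfill\emph{[Q.E.D.]}

\subsection{Proof of Proposition \ref{sel}}
Since $Y\le D$, the distribution of $(Y,D)$ given $Z$ is an affine function of the point $(H(Z),\E\{Y|Z\})$. Condition (\ref{hull}) says that this point lies in the convex hull of the compact curve $\{(h,G(\beta^TZ_1,h)):h\in[0,1]\}$. By Carath\'eodory's theorem and measurable selection, it is a mixture of three points of the curve, chosen measurably in $Z$. Lemma \ref{hidden} then shows that $P$ is undetectable.

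Conversely, let $Q_k\in\N^S$ converge weakly to $P$. Along a subsequence, $(\beta_k,G_k)\to(\beta,G)$. For every continuous $w\ge0$, every real $t$, and both signs,
\[
\E_{Q_k}\{w(Z)(\pm Y-tD)\}\le\E_{Q_k}\Big\{w(Z)\max_{h\in[0,1]}[\pm G_k(\beta_k^TZ_1,h)-th]\Big\}.
\]
Passing to the limit, almost surely and for all rational $t$,
\[
\pm\E_P\{Y|Z\}\le tH(Z)+\max_{h\in[0,1]}[\pm G(\beta^TZ_1,h)-th].
\]
Taking the infimum over $t$ gives (\ref{hull}). So a $P$ that violates (\ref{hull}) for every $(\beta,G)$ is outside the closure of $\N^S$, and Proposition \ref{level} applies. \hfill\emph{[Q.E.D.]}

\section{Auxiliary Lemmas}\label{app:aux}
\begin{lem}\label{vc}
(i) There is a universal constant $C_*$ such that, for every $Q$, $n$ and $\alpha\in(0,1)$, a sample from $Q$ satisfies $\sqrt nM(\Pn,Q)\le C_*\sqrt{v_{\mathcal A}+\log(1/\alpha)}$ with probability at least $1-\alpha$.

(ii) If $M(\Pn,P)$ and $M(\Pn,Q)$ are at most $C_3/\sqrt n$, then (\ref{close}) holds with $C=4C_3$ for all $n\ge n_0(C_3)$.
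\end{lem}
\begin{proof}
(i) Li, Long and Srinivasan (2001) prove the following. There is a universal $C$ such that, for $\nu,\delta\in(0,1/2]$, with probability at least $1-\delta$,
\[
\sup_{A\in\mathcal A}\frac{|\Pn(A)-Q(A)|}{\nu+\Pn(A)+Q(A)}\le C\sqrt{\frac{v_{\mathcal A}\log(1/\nu)+\log(1/\delta)}{n\nu}} .
\]
Apply this with $\nu=2^{-l}$ and $\delta=\alpha2^{-l}$, simultaneously for all $l\ge1$. For a given $A$, use the $l$ with $2^{-l}<\max\{\Pn(A),Q(A)\}\le2^{1-l}$.

(ii) Let $P(A)\le m$ and $x:=\Pn(A)$. If $x>2m$, then $x/2\le C_3\omega(x)/\sqrt n$. This gives $x\le4C_3^2\log(en)/n$, which contradicts $m\ge(\log n)^2/n$ for large $n$. So $\Pn(A)\le2m$, and likewise $Q(A)\le4m$. The claim follows because $\omega$ is increasing on $[0,1]$ and $\omega(\min\{4m,1\})\le2\omega(m)$.
\end{proof}

\begin{lem}\label{kernel}
Let $P$ satisfy Assumption \ref{A2} and let (\ref{close}) hold. Let $k$ be a Schwartz function and $1\le S\le2\sqrt n$. Then:

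(i) uniformly in $\beta$, $y$ and $z$,
\[
|(\E_P-\E_Q)\{k_S(W_\beta-y)\I\{Z\le z\}\}|\le C\sqrt{S\log(eS)/n}\,;
\]

(ii) the distributions $\nu_P$ and $\nu_Q$ of $D-h(Z)$ satisfy $\|(\nu_P-\nu_Q)*k_S\|\le C\sqrt{S\log n/n}$.
\end{lem}
\begin{proof}
For a signed measure $\sigma$, an interval $I$ and a continuous $g$, integration by parts gives
\begin{equation}\label{parts}
\Big|\int_Ig\,d\sigma\Big|\le\Big(\sup_I|g|+\TV_I(g)\Big)\sup_{I'\subset I}|\sigma(I')|,
\end{equation}
where $I'$ ranges over intervals. Partition $\R$ into cells $I$ of length $1/S$, with midpoints $x_I$.

(i) Under $P$, the density of $W_\beta$ is at most $C_0$. By (\ref{close}), for every subinterval $I'$ of a cell,
\[
|(P-Q)(W_\beta\in I',Z\le z)|\le C\sqrt{\log(eS)/(Sn)} .
\]
For $g=k_S(\cdot-y)$, the first factors on the right of (\ref{parts}) sum over the cells to at most $CS$. This proves (i).

(ii) Keep the cells that meet $[-R,R]$, where $R:=(n/S)^{1/4}$. There are at most $CSR$ of them. The second moment of $\nu_P$ is bounded, so $\nu_P$ puts mass at most $C\sqrt{S/n}$ outside these cells. By (\ref{close}), so does $\nu_Q$. This part contributes at most $C\sqrt{S/n}$.

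For $g=k_S(y-\cdot)$, the first factor in (\ref{parts}) has integral over $y$ at most $C$. By (\ref{close}), the retained cells therefore contribute at most
\[
C\sqrt{\frac{\log n}n}\,\sum_I\Big(\sqrt{\nu_P(I)}+\frac{\log n}{\sqrt n}\Big).
\]
By the Cauchy--Schwarz inequality,
\[
\sum_I\sqrt{\nu_P(I)}\le\Big(\sum_I\nu_P(I)(1+x_I^2)\Big)^{1/2}\Big(\sum_I\frac1{1+x_I^2}\Big)^{1/2}\le C\sqrt S .
\]
Finally, $SR\log n/\sqrt n=\sqrt S\,(S/n)^{1/4}\log n\le C\sqrt S$.
\end{proof}

\begin{lem}\label{kappa}
Let $T=2^N\ge1$. Then $\kappa(T)\le CT^a$ under (A), and $\kappa(T)\le Ce^{CT^b}$ under (E).
\end{lem}
\begin{proof}
We use the Carlson--Beurling inequality
\begin{equation}\label{cb}
\|\sigma\|\le C\big(\|\widehat\sigma\|_{L_2}\|\widehat\sigma'\|_{L_2}\big)^{1/2}.
\end{equation}
Take $\widehat\sigma=\widehat{K_{2T}}/\varphi$. Under (E), the claim follows directly from (\ref{cb}). Under (A), write $K_{2T}=\sum_{l=0}^{N+1}K^{[l]}$. The function $\widehat{K^{[l]}}/\varphi$ has $L_2$ norm at most $C2^{l(a+1/2)}$, and its derivative has $L_2$ norm at most $C2^{l(a-1/2)}$. By (\ref{cb}), the $l$th term has norm at most $C2^{la}$. Summing over $l$ gives the claim.
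\end{proof}

\section*{References}
{\footnotesize
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Balakrishnan, S., E. H. Kennedy and L. Wasserman (2023): ``The Fundamental Limits of Structure-Agnostic Functional Estimation,'' arXiv:2305.04116.
\item Bertanha, M. and M. J. Moreira (2020): ``Impossible Inference in Econometrics: Theory and Applications,'' \emph{Journal of Econometrics}, 218.
\item Blundell, R. W. and J. L. Powell (2004): ``Endogeneity in Semiparametric Binary Response Models,'' \emph{Review of Economic Studies}, 71.
\item Bonhomme, S., K. Jochmans and M. Weidner (2024): ``A Neyman-Orthogonalization Approach to the Incidental Parameter Problem in Likelihood Models,'' arXiv:2412.10304.
\item Canay, I. A., A. Santos and A. M. Shaikh (2013): ``On the Testability of Identification in Some Nonparametric Models with Endogeneity,'' \emph{Econometrica}, 81.
\item Carroll, R. J. and P. Hall (1988): ``Optimal Rates of Convergence for Deconvolving a Density,'' \emph{Journal of the American Statistical Association}, 83.
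\item Chernozhukov, V. and C. Shi (2026): ``Higher-Order Deep Debiasing for Nonlinear Functionals of Regression,'' arXiv:2612.28523.
\item Dattner, I., A. Goldenshluger and A. Juditsky (2011): ``On Deconvolution of Distribution Functions,'' \emph{Annals of Statistics}, 39.
\item Donoho, D. L. (1988): ``One-Sided Inference about Functionals of a Density,'' \emph{Annals of Statistics}, 16.
\item D\"umbgen, L. and V. G. Spokoiny (2001): ``Multiscale Testing of Qualitative Hypotheses,'' \emph{Annals of Statistics}, 29.
\item Escanciano, J. C. (2026): ``Locally Robust Kernel Specification Tests for Conditional Moment Restrictions,'' arXiv:2607.24382.
\item Escanciano, J. C., D. T. Jacho-Ch\'avez and A. Lewbel (2014): ``Uniform Convergence of Weighted Sums of Non and Semiparametric Residuals for Estimation and Testing,'' \emph{Journal of Econometrics}, 178.
\item Escanciano, J. C. and T. P\'erez-Izquierdo (2023): ``Automatic Locally Robust GMM with Machine-Learning-Generated Regressors,'' arXiv:2301.10643.
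\item Fan, J. (1991): ``On the Optimal Rates of Convergence for Nonparametric Deconvolution Problems,'' \emph{Annals of Statistics}, 19.
\item Goff, L., D. K\'edagni and H. Wu (2024): ``Testing Identifying Assumptions in Parametric Separable Models: A Conditional Moment Inequality Approach,'' arXiv:2410.12098.
\item Hahn, J. and G. Ridder (2013): ``Asymptotic Variance of Semiparametric Estimators with Generated Regressors,'' \emph{Econometrica}, 81.
\item Jin, J., L. Mackey and V. Syrgkanis (2025): ``It's Hard to Be Normal: The Impact of Noise on Structure-Agnostic Estimation,'' arXiv:2507.02275.
\item Kagan, A. M., Yu. V. Linnik and C. R. Rao (1973): \emph{Characterization Problems in Mathematical Statistics}, Wiley.
\item Lapenta, E. (2022): ``A Bootstrap Specification Test for Semiparametric Models with Generated Regressors,'' arXiv:2212.11112.
\item Li, Y., P. M. Long and A. Srinivasan (2001): ``Improved Bounds on the Sample Complexity of Learning,'' \emph{Journal of Computer and System Sciences}, 62.
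\item Linnik, Yu. V. and I. V. Ostrovskii (1977): \emph{Decomposition of Random Variables and Vectors}, American Mathematical Society.
\item Mackey, L., V. Syrgkanis and I. Zadik (2018): ``Orthogonal Machine Learning: Power and Limitations,'' \emph{Proceedings of the International Conference on Machine Learning}.
\item Mammen, E., C. Rothe and M. Schienle (2016): ``Semiparametric Estimation with Generated Covariates,'' \emph{Econometric Theory}, 32.
\item Miao, W., Z. Geng and E. J. Tchetgen Tchetgen (2018): ``Identifying Causal Effects with Proxy Variables of an Unmeasured Confounder,'' \emph{Biometrika}, 105.
\item Reiers{\o}l, O. (1950): ``Identifiability of a Linear Relation between Variables Which Are Subject to Error,'' \emph{Econometrica}, 18.
\item Rivers, D. and Q. H. Vuong (1988): ``Limited Information Estimators and Exogeneity Tests for Simultaneous Probit Models,'' \emph{Journal of Econometrics}, 39.
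\item Robins, J. M. and Y. Ritov (1997): ``Toward a Curse of Dimensionality Appropriate (CODA) Asymptotic Theory for Semi-Parametric Models,'' \emph{Statistics in Medicine}, 16.
\item Schennach, S. M. and Y. Hu (2013): ``Nonparametric Identification and Semiparametric Estimation of Classical Measurement Error Models without Side Information,'' \emph{Journal of the American Statistical Association}, 108.
\item Shah, R. D. and J. Peters (2020): ``The Hardness of Conditional Independence Testing and the Generalised Covariance Measure,'' \emph{Annals of Statistics}, 48.
\item Wu, J., M. Bonvini, E. H. Kennedy, J. E. Brand and Y. Xie (2026): ``On Regression with Estimated Covariates and Conditional Effects Given the Propensity Score,'' arXiv:2607.27685.
\item Yang, T. and R. Kimoto (2026): ``Identification Preserving Estimation with Nonparametric/Machine Learning Generated Conditioning Variables,'' arXiv:2611.38545.
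\end{list}}

\end{document}
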